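# THE INTERSECTION PROPERTY OF LONG MEMORY PROCESSES AND ITS DEPENDENCE ON THE CYCLE FREQUENCY

Claude

*Autonomous unpublished manuscript*

We determine, for two classes of real stationary processes, when the closed linear spans of the observations satisfy $H_A\cap H_B=H_{A\cap B}$ for all sets of times $A$ and $B$. If the spectral density has finitely many singularities, each of power type on either side, this holds exactly when the process is minimal and the left and right exponents agree at every singularity. Suppose instead that the only singularities are at $\pm\theta$, $0<\theta<\pi$. Let the two sides have a common memory parameter $d$, $0<|d|<1/2$, and logarithmic factors whose exponents differ by $\beta\ge0$. Then the property holds exactly when $\beta\le\max\{2,\,1+2|d|+2/N\}$, where $N$ is the denominator of $\theta/\pi$, taken to be infinite in the irrational case.

**1. Introduction.** Consider a real, centered, weakly stationary sequence $\{X_n:n\in\mathbf Z\}$ with spectral density $\Delta$. For $A\subset\mathbf Z$, let $H_A$ be the closed real span of $\{X_n:n\in A\}$, and let $P_A$ be the orthogonal projection onto it. By von Neumann's theorem, $(P_AP_B)^k$ converges strongly to the projection onto $H_A\cap H_B$. Alternating projections therefore produce the predictor $P_{A\cap B}$, for every choice of the two sets, if and only if

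$$(1.1)\qquad H_A\cap H_B=H_{A\cap B}\qquad\text{for all }A,B\subset\mathbf Z.$$

We call (1.1) the *intersection property*.

Inoue and Kasahara [10] based their representation of finite predictor coefficients on the case $A=(-\infty,-1]$, $B=[-n,\infty)$; see [11] for multivariate processes. That case holds whenever the process is *minimal*, that is, $1/\Delta$ is integrable (Inoue [9]). Their method leads to (1.1) once the observation times are arbitrary.

The same question underlies the duality principle

$$(1.2)\qquad \sigma^2(w,S)\,\sigma^2\bigl(1/w,\ \mathbf Z\setminus(S\cup\{0\})\bigr)=1,\qquad S\subset\mathbf Z\setminus\{0\}.$$

Here $w=2\pi\Delta$, and $\sigma^2(w,S)$ is the mean square error in predicting $X_0$ from the times in $S$. This principle is recorded for minimal processes in [12], formula (1.5), with references to [6, 16]. Its validity for every $S$ is equivalent to (1.1) (Theorem 2.1).

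In the language of [3], (1.1) says that the trigonometric system is *hereditarily complete* in $L^2(w)$. The classical sufficient condition is Muckenhoupt's condition $A_2$, under which the system is a Schauder basis [8]. The closest work that we know beyond this concerns nonharmonic exponentials. Baranov, Belov and Borichev [2] found complete minimal systems that are not hereditarily complete. Baranov, Belov and Kulikov [4] gave an exact criterion for a class of frequency sets, and Semenov [15] studied weights with polynomial decay at the endpoints. Here the frequencies are the integers, and the problem is to classify the weights.

We first treat densities with finitely many singularities of the form

$$\Delta(\theta\pm t)\asymp t^{-2d_\pm(\theta)},\qquad t\downarrow0.$$

They include fractional ARIMA and Gegenbauer models, and the asymmetric seasonal and cyclical models of Arteche and Robinson [1]. We prove that (1.1) holds if and only if $d_+(\theta)=d_-(\theta)>-1/2$ at every singularity (Theorem 2.4). Thus $A_2$ is necessary in this class. Any difference between a left and a right exponent makes alternating projections converge to the wrong limit for some $A$ and $B$.

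We then locate the boundary on the logarithmic scale. Suppose that the only singularities are at $\pm\theta$, $0<\theta<\pi$, and that

$$\Delta(\theta\pm t)\asymp t^{-2d}(\log 1/t)^{\beta_\pm},\qquad 0<|d|<1/2 .$$

Let $N$ be the denominator of $\theta/\pi$ in lowest terms, with $N=\infty$ if $\theta/\pi$ is irrational. We prove that (1.1) holds if and only if

$$(1.3)\qquad |\beta_+-\beta_-|\le\beta_c:=\max\Bigl\{2,\ 1+2|d|+\frac2N\Bigr\}$$

(Theorem 2.5). For example, when $d=0.4$, the critical value is $2.8$ at $\theta=\pi/2$, and it is $2$ at every irrational multiple of $\pi$. So the local shape of the density does not determine whether (1.1) holds. The arithmetic of the cycle frequency also enters.

Section 2 gives a criterion valid for all minimal processes and states the two classifications. Section 3 proves necessity in both. Section 4 proves sufficiency in the range $2<|\beta_+-\beta_-|\le\beta_c$, where a nonlinear argument is required.

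**2. The intersection property.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for a two-sided estimate. Constants may depend on the density and on parameters and functions that have been fixed. Put $\mathbf T=\mathbf R/2\pi\mathbf Z$ and $Q_j=\{x\in\mathbf R:2^j\le|x|<2^{j+1}\}$. Standard facts on Hardy spaces can be found in [7].

2.1. *A criterion in terms of Parseval's formula.* Assume that $w$ and $1/w$ are integrable. If $a(n)=\int_{\mathbf T}F(\lambda)e^{in\lambda}\,d\lambda/2\pi$ with $F\in L^1$, we write $\hat a=F$. Let $\mathcal S(w)$ be the Hilbert space of real sequences with

$$\|a\|_w^2:=\int_{\mathbf T}|\hat a|^2w\,\frac{d\lambda}{2\pi}<\infty .$$

We identify $H_{\mathbf Z}$ with $\mathcal S(w)$ by sending $X_n$ to the unit sequence $\delta_n$. The dual space is $\mathcal S(1/w)$, under the pairing

$$\langle u,f\rangle:=\int_{\mathbf T}\hat u\,\overline{\hat f}\,\frac{d\lambda}{2\pi}.$$

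In both spaces, finitely supported sequences are dense and coordinates are continuous.

THEOREM 2.1. *Assume that $w,1/w\in L^1$. With $u$ ranging over $\mathcal S(1/w)$ and $f$ over $\mathcal S(w)$, the following are equivalent:*

(i) *The intersection property holds.*

(ii) *$\langle u,f\rangle=0$ whenever $u(n)f(n)=0$ for all $n$.*

(iii) *$\langle u,f\rangle=\sum_nu(n)f(n)$ whenever the series converges absolutely.*

(iv) *The equality* (1.2) *holds for every $S$.*

*In particular, the intersection property is unchanged when $w$ is replaced by $1/w$.*

The equivalence of (i) and (ii) is known for Markushevich bases (cf. [14]), and we include its proof. The step from (ii) to (iii) uses random sparsification, in the spirit of Maurey's empirical method.

PROOF. By the Hahn–Banach theorem, (ii) says that $f\in H_{\operatorname{supp}f}$ for every $f$. Elements of $H_A$ are supported in $A$, so (ii) implies (i).

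Assume (i), and let $S=\operatorname{supp}f$. Given a finite set disjoint from $S$, we can approximate $f$ by finitely supported sequences vanishing on that set. Hence there are finitely supported $f_l\to f$ for which the sets $\operatorname{supp}f_l\setminus S$ are pairwise disjoint. Let $A$ be the union of $S$ and the supports with $l$ even, and define $B$ likewise with $l$ odd. Then $f\in H_A\cap H_B=H_S$, which is (ii).

Clearly (iii) implies (ii). Assume (ii), and let $\sum|u(n)f(n)|<\infty$. For the indices with $u(n)f(n)\ne0$, take independent Bernoulli variables $\xi_n$ with means $p_n=|f(n)|/(|u(n)|+|f(n)|)$, and put

$$f'(n)=\frac{\xi_n}{p_n}f(n),\qquad u'(n)=\frac{1-\xi_n}{1-p_n}u(n).$$

Leave the other coordinates unchanged. The variables $f'(n)-f(n)$ and $u'(n)-u(n)$ are centered. Both have variance $|u(n)f(n)|$, and their covariance is $-u(n)f(n)$. The norms of $\delta_n$ do not depend on $n$, so the two random perturbations converge in mean square in $\mathcal S(w)$ and $\mathcal S(1/w)$, respectively. Since $u'f'\equiv0$,

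$$0=E\langle u',f'\rangle=\langle u,f\rangle-\sum_nu(n)f(n).$$

This is (iii).

Finally, let $M'_S=\{u:u=0\text{ on }S\}$, and let $M_S$ be the closure of its finitely supported elements. Condition (ii) says that $M_S=M'_S$ for all $S$. If $0\notin S$, the functional $u\mapsto u(0)$ has norm $\sigma(w,S)$ on $M'_S$, and norm $1/\sigma(1/w,\mathbf Z\setminus(S\cup\{0\}))$ on $M_S$. So (ii) implies (iv). If (ii) fails, choose a nonzero $u\in M'_S\ominus M_S$, and translate so that $u(0)\neq0$. The first norm is then strictly larger than the second, and (iv) fails. □

EXAMPLE 2.2. Let $w(\lambda)=(2\pi/3-|\lambda|)^{-1/2}$ for $|\lambda|<2\pi/3$, and let $w=1$ elsewhere. Define

$$\hat f(\lambda)=\operatorname{Re}\{e^{i\lambda}(1-e^{3i\lambda})^{-1/3}\},\qquad \hat u(\lambda)=\{\cos(3\lambda/4)\}^{-2/3}\,1_{\{|\lambda|<2\pi/3\}}.$$

On the support of $\hat u$ we have $\hat f=|2\sin(3\lambda/2)|^{-1/3}\cos(|\lambda|/2+\pi/6)$. This is positive inside the arc and tends to zero at its ends. It follows that $f\in\mathcal S(w)$, $u\in\mathcal S(1/w)$ and $\langle u,f\rangle>0$.

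The support of $f$ is $\{\pm1,\pm4,\pm7,\dots\}$. By Cauchy's beta integral, $u(n)$ is a constant multiple of $1/\{\Gamma(\frac{2+2n}3)\Gamma(\frac{2-2n}3)\}$, which vanishes on that set. Thus (1.1) fails for this minimal process.

To compare the two sides of (iii), put

$$R(t)=\int_{\mathbf T}\hat u(\lambda+t)\overline{\hat f(\lambda)}\,\frac{d\lambda}{2\pi},\qquad [u,f]_s=\frac1{2s}\int_{-s}^sR(t)\,dt .$$

A weight $v$ belongs to $A_2$ if the product of the averages of $v$ and $1/v$ over an arc is uniformly bounded. The Hardy–Littlewood maximal operator is then bounded on $L^2(v)$ and on $L^2(1/v)$ [13].

LEMMA 2.3. *As $s\downarrow0$:*

(i) *$[u,f]_s\to\sum u(n)f(n)$ if the series converges absolutely;*

(ii) *$[u,f]_s\to\langle u,f\rangle$ if $u\in\mathcal S(1/v)$ and $f\in\mathcal S(v)$ for some $v\in A_2$.*

PROOF. The integrable function $R$ has Fourier coefficients $u(n)f(n)$, which gives (i). For (ii), average $\hat u$ first, and use the maximal theorem and dominated convergence. □

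2.2. *Two classes of spectral densities.* From now on, $\Theta=-\Theta$ is a finite subset of $\mathbf T$, and $\Delta\asymp1$ outside each neighborhood of $\Theta$. We consider two conditions, both as $t\downarrow0$:

(P) For each $\theta\in\Theta$, we have $\Delta(\theta\pm t)\asymp t^{-2d_\pm(\theta)}$, where $d_\pm(\theta)<1/2$.

(L) $\Theta=\{\theta,-\theta\}$ with $0<\theta<\pi$, and $\Delta(\theta\pm t)\asymp t^{-2d}(\log1/t)^{\beta_\pm}$, where $0<|d|<1/2$ and $\beta_\pm\in\mathbf R$.

Under (L), we put $\beta=|\beta_+-\beta_-|$ and

$$(2.1)\qquad \omega_\pm(x)=x^{2d}\{\log(2+x)\}^{\beta_\pm},\qquad x>0.$$

THEOREM 2.4. *Under* (P), *the intersection property holds if and only if $d_+(\theta)=d_-(\theta)>-1/2$ for every $\theta\in\Theta$.*

THEOREM 2.5. *Under* (L), *the intersection property holds if and only if $\beta\le\beta_c$, with $\beta_c$ as in* (1.3).

If an exponent in (P) is at most $-1/2$, then $1/\Delta\notin L^1$. Kolmogorov's minimality theorem gives $X_0\in H_{\mathbf Z\setminus\{0\}}\cap H_{\{0\}}$, so (1.1) fails. If the condition in Theorem 2.4 holds, then $w\in A_2$, and (1.1) follows from Lemma 2.3 and Theorem 2.1. The remaining assertions of both theorems are Propositions 2.6, 3.1 and 4.1.

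PROPOSITION 2.6. *Under* (L) *with $\beta\le2$, the intersection property holds.*

PROOF. Let $uf\equiv0$, so that $[u,f]_s=0$. Split $\hat u$ and $\hat f$ according to the two arcs with endpoints $\pm\theta$. On each arc, $w$ is comparable to the restriction of an $A_2$ weight. By Lemma 2.3(ii), the sum of the two terms of $[u,f]_s$ that involve a single arc tends to $\langle u,f\rangle$.

For $s=2^{-j}$, the Cauchy–Schwarz inequality on dyadic subintervals of $(0,s)$ gives

$$\int_0^s|\hat u(\theta\pm t)|\,dt\le a_j\{s\,\omega_\pm(1/s)\}^{1/2},\qquad \int_0^s|\hat f(\theta\pm t)|\,dt\le b_j\{s/\omega_\pm(1/s)\}^{1/2}.$$

Here $a,b\in\ell^2$, because they are convolutions of $\ell^2$ sequences with a geometric sequence. The two mixed terms are therefore $O(j^{\beta/2}a_jb_j)$. Since $\sum a_jb_j<\infty$ and $\beta\le2$, this bound tends to zero along a subsequence. Hence $\langle u,f\rangle=0$. □

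**3. Failure of the intersection property.** This section is devoted to the following statement.

PROPOSITION 3.1. *The intersection property fails in each of these cases:*

(a) (P) *holds, all exponents exceed $-1/2$, and $d_+(\theta)\ne d_-(\theta)$ for some $\theta\in\Theta$;*

(b) (L) *holds and $\beta>\beta_c$.*

We construct a pair $u,f_0$ for which $[u,f_0]_s$ has the wrong limit. We then move most of the mass of $f_0$ to times where $u$ nearly vanishes, and apply Theorem 2.1(iii).

3.1. *Angles and almost periods.* Since $w$ is even, $\theta\ne0,\pi$ in both cases. Replacing $w$ by $1/w$ and $\theta$ by $-\theta$ if necessary, we may assume that the right side of $\theta$ is the larger one, and that its exponent $d$ is positive.

In case (a), let

$$\Theta_0=\{\lambda\in\Theta\setminus\{\pm\theta\}:\max(d_+(\lambda),d_-(\lambda))\ge d\}.$$

Choose $d'\in(0,d)$ exceeding $d_-(\theta)$ and all exponents at points outside $\Theta_0\cup\{\pm\theta\}$. Put $\omega_+(x)=x^{2d}$ and $\omega_-(x)=x^{2d'}$. In case (b), put $\Theta_0=\emptyset$ and $d'=d$, and use (2.1). In both cases, write $m_0=|\Theta_0|$ and $m=m_0+2$.

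Define a real filter $k$ by

$$\sum_{r=0}^{m_0}k(r)z^r=\prod_{\lambda\in\Theta_0}(z-e^{i\lambda}),$$

and choose $c_\theta$ so that $c_\theta\overline{\hat k(\theta)}=i$. There is a sequence

$$p(n)=c_\theta e^{in\theta}+\sum_{\lambda\in\Theta_0,\ d_+(\lambda)\ge d}c_\lambda e^{in\lambda}$$

with $\operatorname{Re}p(r)=0$ for $0\le r\le m_0$. Indeed, each pair $\{\lambda,-\lambda\}\subset\Theta_0$ has a member that occurs in the sum. Vandermonde interpolation therefore gives the zeros for $r<m_0$. The last zero follows from $k(m_0)=1$ and $\sum_r k(r)p(r)=i$.

We next choose a finite increasing chain of angles from $0$ to $\pi$, with gaps at most $\pi\rho$. Each angle $\alpha$ of the chain is to have an integer $n_\alpha$ with

$$(3.1)\qquad e^{i(n_\alpha\theta+\alpha)}=\pm1,\qquad \operatorname{Re}\{e^{i\alpha}p(n_\alpha+r)\}=0\quad(0\le r\le m_0).$$

In case (a), take the chain $\{0,\pi\}$, with $\rho=1$ and $n_\alpha=0$. In case (b), $p(n)=ie^{in\theta}$, so every angle in $\theta\mathbf Z+\pi\mathbf Z$ is allowed. We take $\rho=1/N$ if $N<\infty$, and $\rho=1/2-d$ otherwise. Thus, in case (b),

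$$(3.2)\qquad \rho\le1/2,\qquad \beta_c=2+\max(0,2\rho+2d-1).$$

Let $\mathcal B(\eta)$ be the set of integers $n$ with $\operatorname{dist}(n\lambda,2\pi\mathbf Z)\le3\eta$ for all $\lambda\in\Theta_0\cup\{\pm\theta\}$. The next lemma removes the need for Diophantine assumptions.

LEMMA 3.2. *Given $K\in\mathbf N$ and $\varepsilon\in(0,1)$, there is a summable sequence $\{\eta_j\}_{j\ge1}$ with*

$$\eta_j\ge j^{-1-\varepsilon},\qquad 2^{-\varepsilon}\le\eta_{j+1}/\eta_j\le2^\varepsilon,$$

*and with the following property. For large $j$, every interval of $\ell_j:=\lceil\eta_j^K2^j\rceil$ consecutive integers in $[-2^{j+2},2^{j+2}]$ contains at least $c\eta_j^m\ell_j$ points of $\mathcal B(\eta_j)$, where $c>0$ is constant.*

PROOF. Let $x_n\in\mathbf T^m$ have coordinates $n\lambda$, $\lambda\in\Theta_0\cup\{\pm\theta\}$. For $l\ge1$ and $h\in\mathbf Z$, let $O_{l,h}$ be the $2^{-l}$-neighborhood of $\{x_n:|n|\le2^h\}$ in the maximum metric. Its normalized Haar measure is nondecreasing in $h$ and lies between $c2^{-lm}$ and $1$.

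Call $(l,j)$ *bad* if $|O_{l,j+3}|\ge2|O_{l,j-Kl-3}|$. Taking logarithms and telescoping shows that each $l$ has $O(l^2)$ bad values of $j$. Therefore

$$\eta_j:=\sum_{j'\ge1}(j')^{-1-\varepsilon}2^{-\varepsilon|j-j'|}+\sum_{(l,j')\ \mathrm{bad}}2^{1-l}2^{-\varepsilon|j-j'|}$$

is summable. It also satisfies the two displayed requirements.

For large $j$, choose $l$ with $2^{-l}\le\eta_j<2^{1-l}$. Then $(l,j)$ is not bad. Put $h=j-Kl-3$, so that $\ell_j\lesssim2^h\le\ell_j/8$. Let $n$ be a middle point of the given interval. The sets $O_{l,h}$ and $x_n+O_{l,h}$ lie in $O_{l,j+3}$, so they intersect. Hence some $n'$ with $|n'-n|\le2^{h+1}$ has $\operatorname{dist}(x_{n'},0)\le2^{1-l}$.

By the pigeonhole principle, at least $c2^{h-lm}$ integers $r$ with $|r|\le2^h$ have $\operatorname{dist}(x_r,0)\le2^{-l}$. The integers $n'+r$ have the required properties. □

3.2. *An outer function with prescribed argument.* Fix an integer $K\ge(2m+8)/d$ and a small $\varepsilon>0$, and take $\eta_j$ from Lemma 3.2. Put

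$$b=\max(0,2\rho+2d-1)+\varepsilon\le3,\qquad A_j=\{2^{-j}\omega_+(2^j)\,\eta_j^{1+b}\}^{1/2}.$$

Define a smooth function $\varphi$ that vanishes on $(-\infty,2^{j_0}]$, with $j_0$ large. On each interval $[2^j,2^{j+1}]$, $j\ge j_0$, it climbs through our chain of angles from $0$ to $\pi$ and then descends through the chain to $0$. Each step is a rescaled copy of one fixed smooth monotone function and has width $\eta_j2^j$. Between steps, $\varphi$ is constant. The steps are at distance at least $c2^j$ from each other and from the endpoints. We position them so that

$$(3.3)\qquad \frac1\pi\int_{2^j}^{2^{j+1}}\varphi(x)\,\frac{dx}x=\log\frac{A_j}{A_{j+1}} .$$

This is possible because the right side is $(1/2-d)\log2+O(\varepsilon)+o(1)$, and so stays in a compact subinterval of $(0,\log2)$. It suffices to cluster the ascending steps near $2^j$ and slide the cluster of descending steps.

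Let $T=\operatorname{supp}\varphi'$. In the upper half-plane, put

$$U(z)=\exp\Bigl\{\frac1\pi\int\varphi(x)\Bigl(\frac1{x-z}-\frac1x\Bigr)dx\Bigr\},\qquad G(z)=\frac1{(z+i)U(z)}.$$

The function $U$ is a smoothed Schwarz–Christoffel product. It is smooth and nonzero up to the real axis, where its argument is $\varphi$. For $2^j\le|z|<2^{j+1}$, $j\ge j_0$, write $\delta=\eta_j+2^{-j}\operatorname{dist}(z,T)$. Then

$$(3.4)\qquad \delta^{\rho}\lesssim|U(z)|/A_j\lesssim\delta^{-\rho},\qquad |(\log U)^{(r)}(z)|\lesssim(2^j\delta)^{-r}\quad(r=1,2).$$

To see this, note that the range $x<2^{j-1}$ contributes $\log A_j+O(1)$ to $\log U$, by (3.3). The range $x>2^{j+2}$ contributes $O(1)$. On the remaining range, integration by parts gives $-\pi^{-1}\int\log(1-z/x)\,d\varphi(x)$. That range has boundedly many steps, each of height at most $\pi\rho$, and at most one of them is close to $z$. The first estimate follows, and differentiation gives the second.

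LEMMA 3.3. *If $\varepsilon$ is small enough, then*

$$U(z)=\int_0^\infty e^{izt}\mu(t)\,dt,\qquad G(z)=\int_0^\infty e^{izt}\nu(t)\,dt,$$

*where $\mu,\nu\in L^1$, $|\mu(t)|+|\nu(t)|\lesssim\min(t^{-1},t^{-2})$, and*

$$(3.5)\qquad \int_0^\infty\frac{|\mu(t)|^2}{\omega_+(1/t)}\,dt<\infty,\qquad \int_0^\infty|\nu(t)|^2\omega_-(1/t)\,dt<\infty .$$

*Moreover, $(\mu*\nu)(t)=-ie^{-t}$ for almost every $t>0$.*

PROOF. By (3.4) and $\eta_j\ge j^{-2}$, the functions $U'$ and $G$ lie in the Hardy space $H^2$, and $U$ vanishes at infinity. Also $U',U'',G',G''\in L^1(\mathbf R)$. Let $it\mu(t)$ and $\nu(t)$ be the Paley–Wiener densities of $U'$ and $G$. The pointwise bounds follow at once. By Plancherel's theorem, the integrals in (3.5) are comparable to

$$\iint_{y>0}|U'(x+iy)|^2\frac{y}{\omega_+(y)}\,dx\,dy\qquad\text{and}\qquad\iint_{y>0}|G(x+iy)|^2\frac{\omega_-(y)}y\,dx\,dy .$$

Bounded regions contribute finite amounts. In the region $2^j\le|z|<2^{j+1}$, use

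$$\frac{\omega_+(2^j)}{\omega_+(y)}\lesssim(2^j/y)^{2d+\varepsilon/2},\qquad \frac{\omega_-(y)}{\omega_-(2^j)}\lesssim(y/2^j)^{d'},$$

and polar coordinates around the steps. The contribution to the first integral is at most a constant times

$$\eta_j^{1+b}\int_0^1(\eta_j+r)^{-2-2\rho}r^{2-2d-\varepsilon/2}\,dr\lesssim\eta_j .$$

The contribution to the second is at most a constant times

$$\frac{\omega_-(2^j)}{\omega_+(2^j)}\,\eta_j^{-1-b}\int_0^1(\eta_j+r)^{-2\rho}r^{d'}\,dr .$$

In case (a), this decays exponentially in $j$. In case (b), it is $O(j^{-\beta+(1+\varepsilon)(1+b)})$, which is summable for small $\varepsilon$ by (3.2).

This proves (3.5). The Cauchy–Schwarz inequality now gives integrability of $\mu$ and $\nu$ near zero, and the two representations follow. The convolution identity is the transform of $UG=1/(z+i)$. □

3.3. *Proof of Proposition* 3.1. Define real sequences

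$$u(n)=\operatorname{Re}\{p(n)U(n)\},\qquad g(n)=2\operatorname{Re}\{e^{in\theta}\overline{G(n)}\},\qquad f_0=k*g .$$

*Step 1. The limit of $[u,f_0]_s$.* Let $\mu_0$ and $\nu_0$ be the restrictions of $\mu$ and $\nu$ to a short interval $(0,t_0)$. By periodization and Lemma 3.3, we have, up to bounded functions,

$$\hat u(x)=\pi\sum_\lambda\{c_\lambda\mu_0(x-\lambda)+\overline{c_\lambda\mu_0(-x-\lambda)}\},$$

$$\hat f_0(x)=2\pi\{\hat k(\theta)\overline{\nu_0(\theta-x)}+\overline{\hat k(\theta)}\,\nu_0(\theta+x)\}.$$

Here $\lambda$ runs over the frequencies of $p$. In the second line we used the boundedness of $t\nu(t)$. By (3.5) and the evenness of $w$, we have $u\in\mathcal S(1/w)$ and $f_0\in\mathcal S(w)$.

Consider $R(t)$ for this pair. Terms with a bounded factor are continuous in $t$. Singular terms at different frequencies do not interact when $t$ is small. The singular terms at $\theta$ contribute

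$$\pi c_\theta\overline{\hat k(\theta)}\,(\mu*\nu)(t)=\pi e^{-t}$$

for almost all small $t>0$, and zero for $t\le0$. Those at $-\theta$ contribute $\pi e^t$ for almost all small $t<0$, and zero for $t\ge0$. Since $R(0)=\langle u,f_0\rangle$,

$$(3.6)\qquad \lim_{s\downarrow0}[u,f_0]_s=\langle u,f_0\rangle+\pi .$$

*Step 2. Moving the mass of $g$.* For large $j$, cut $Q_j\cap\mathbf Z$ into intervals $J$ with $\ell_j\le|J|<2\ell_j$. Discard those within distance $m_0+1$ of $T$. The discarded intervals contain $O(\eta_j2^j)$ integers in all. By (3.4), $U$ changes by a factor $1+O(\eta_j)$ over distances $O(\ell_j)$.

On a retained interval $J$ and at the next $m_0$ integers, $\varphi$ equals a single angle $\alpha$ of the chain. Fix $n_J\in J$. Then

$$g(n)=b_J\{q(n)+O(\eta_j)\},\qquad q(n)=2\cos(n\theta+\alpha),\qquad b_J=\frac1{n_J|U(n_J)|}.$$

Let $S_J=J\cap(n_\alpha+\mathcal B(\eta_j))$. Put $q'=\pm(|J|/|S_J|)1_{S_J}$, with the sign in (3.1). Lemma 3.2 gives $|q'|\lesssim\eta_j^{-m}$. Since $e^{2i\theta}\ne1$,

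$$\sum_Jq(n)e^{i(n\theta+\alpha)}=|J|+O(1),\qquad \sum_Jq'(n)e^{i(n\theta+\alpha)}=|J|\{1+O(\eta_j)\}.$$

Let $\Pi$ be the orthogonal projection in $\ell^2(J)$ onto the span of $\cos n\theta$ and $\sin n\theta$. Their Gram matrix is $(|J|/2)I+O(1)$, so $\Pi(q'-q)=O(\eta_j)$ uniformly on $J$. Define

$$y=b_J(I-\Pi)(q'-q)$$

on each retained interval, and put $y=0$ elsewhere. On a retained interval,

$$(3.7)\qquad \sum_Jy(n)e^{\pm in\theta}=0,\qquad |y|\lesssim|b_J|\eta_j^{-m},\qquad g+y=b_J\{q'+O(\eta_j)\}.$$

For $n\in S_J$ and $0\le r\le m_0$, (3.1) gives $|u(n+r)|\lesssim\eta_j|U(n_J)|$. On discarded intervals we use $|g(n)u(n+r)|\lesssim2^{-j}$. Together these estimates yield

$$\sum_{n\in Q_j}\sum_{r=0}^{m_0}|(g+y)(n)\,u(n+r)|\lesssim\eta_j .$$

Hence $f:=f_0+k*y$ satisfies $\sum|u(n)f(n)|<\infty$.

*Step 3. The correction preserves* (3.6). Let $v\gtrsim w$ be the $A_2$ weight obtained by using, on both sides of every singularity, the larger of its two one-sided rates. We claim that $k*y\in\mathcal S(v)$. Put $y_j=y1_{Q_j}$. By (3.4) and (3.7),

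$$\|y_j\|_{\ell^2}^2\lesssim\eta_j^{-2m-6}/\omega_+(2^j).$$

Since $\hat k$ vanishes on $\Theta_0$,

$$|\hat k(x)|^2v(x)\lesssim\sum_\pm\omega_+(1/|x\pm\theta|)+\sum_{\lambda\in\Theta}|x-\lambda|^{-2d'}.$$

Distances are taken on $\mathbf T$, and the last sum is omitted in case (b).

The partial sums of $y_j(n)e^{\pm in\theta}$ vanish at the ends of the intervals $J$. Their $\ell^2$ norm is therefore at most $2\ell_j\|y_j\|_{\ell^2}$. Consequently $\int|\hat y_j|^2|x\pm\theta|^{-2}dx\lesssim\ell_j^2\|y_j\|_{\ell^2}^2$. Using $\omega_+(1/t)\lesssim\omega_+(\ell_j)\{1+(\ell_jt)^{-2}\}$, we obtain

$$\int|\hat y_j|^2\omega_+(1/|x\pm\theta|)\,dx\lesssim\omega_+(\ell_j)\|y_j\|_{\ell^2}^2\lesssim\eta_j^{Kd-2m-6}\le\eta_j^2 .$$

In case (a), we also split at $|x-\lambda|=2^{-j}$ and use $|\hat y_j|^2\lesssim2^j\|y_j\|^2_{\ell^2}$. This gives

$$\int|\hat y_j|^2|x-\lambda|^{-2d'}dx\lesssim2^{2jd'}\|y_j\|_{\ell^2}^2,$$

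which decays exponentially. Thus $\sum_j\|k*y_j\|_v<\infty$, proving the claim.

It follows that $f\in\mathcal S(w)$. Since $u\in\mathcal S(1/v)$, Lemma 2.3 and (3.6) give

$$\sum_nu(n)f(n)=\lim_{s\downarrow0}[u,f]_s=\langle u,f\rangle+\pi .$$

So condition (iii) of Theorem 2.1 fails. □

**4. The intersection property at rational frequencies.** It remains to prove the following.

PROPOSITION 4.1. *Under* (L) *with $2<\beta\le1+2|d|+2/N$, the intersection property holds.*

As before, we may assume that $d>0$ and $\beta_+>\beta_-$. The hypothesis implies $2\le N<\infty$ and

$$\kappa:=N(1/2-d)\in(0,1).$$

We show that a pair violating Theorem 2.1(ii) produces a function $U$ for which $(iU)^N$ is nearly real on the line. This makes the analytic part of $U$ too small to sustain a nonzero pairing.

4.1. *Estimates on the line.* For $V(x)=\int e^{ixt}\hat V(t)\,dt$, define

$$\|V\|_\pm^2=\int_{\mathbf R}\frac{|\hat V(t)|^2}{\omega_\pm(1/|t|)}\,dt,\qquad \Gamma_\pm(s)=\{\omega_\pm(s)/s\}^{1/2}.$$

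Let $\mathcal D_\pm$ be the corresponding Hilbert spaces, so that $\mathcal D_-\subset\mathcal D_+$. For their elements, $\hat V$ is integrable near zero and square integrable away from zero. Thus $V\in C_0+L^2$.

Write $V_+$ and $V_-$ for the parts of $V$ with positive and negative frequencies. Let $\mathcal H$ be the Hilbert space with squared norm $\|V_+\|_+^2+\|V_-\|_-^2$. An equivalent norm is $\|V\|_++\|V_-\|_-$. A bounded sequence in $\mathcal H$ that converges in $L^2_{\rm loc}$ converges weakly to the same limit.

Let $\mathcal P$ denote Poisson extension. For $V$ in $\mathcal D_\pm$ or in $L^2$, Plancherel's theorem gives

$$(4.1)\qquad \|V\|_\pm^2\asymp\iint\frac{|V(x)-V(x')|^2}{|x-x'|\,\omega_\pm(|x-x'|)}\,dx\,dx'\asymp\iint_{y>0}|\nabla\mathcal PV|^2\frac{y\,dx\,dy}{\omega_\pm(y)} .$$

LEMMA 4.2. *For $V\in\mathcal D_\pm$, there is a sequence $a$ with $\|a\|_{\ell^2(\mathbf Z)}\lesssim\|V\|_\pm$ such that*

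$$\int_{Q_j}|V|^q\Phi\,dx\lesssim\{a_j\Gamma_\pm(s)\}^q\Bigl(s+\int_{Q_j}\Phi\,dx\Bigr)$$

*whenever $q\in\{2,N\}$, $0\le\Phi\le1$ and $0<s\le2^j$. In particular,*

$$(4.2)\qquad \int|V(x)|^2/\omega_\pm(|x|)\,dx\lesssim\|V\|_\pm^2 .$$

PROOF. We omit the signs. Let $E_l$ denote averaging over dyadic intervals of length $2^l$, and put $D_l=(E_{l-1}-E_l)V$. Then $V=\sum_lD_l$ almost everywhere, and (4.1) gives $\sum_l\|D_l\|_2^2/\omega(2^l)\lesssim\|V\|^2$. Fix $\tau\in(0,1/2-d)$ and put

$$a_j=\Bigl\{\sum_{l\le j}\frac{\|D_l\|_{L^2(Q_j)}^2}{\omega(2^l)}\Bigr\}^{1/2}+\sum_{l>j}2^{-\tau(l-j)}\frac{\|D_l\|_2}{\omega(2^l)^{1/2}} .$$

This sequence has the stated norm. We may take $s=2^h$. Since $|D_l|$ is constant on dyadic intervals of length $2^l$,

$$\sum_{l>h}\|D_l\|_{L^\infty(Q_j)}\lesssim a_j\Gamma(s),\qquad \sum_{l\le h}\|D_l\|_{L^q(Q_j)}\le a_j\sum_{l\le h}2^{l/q}\Gamma(2^l)\lesssim a_js^{1/q}\Gamma(s).$$

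The last step uses $1/q>1/2-d$. These two estimates prove the first assertion. Taking $q=2$, $\Phi=1$ and $s=2^j$ gives (4.2). □

Part (i) of the next lemma is the contraction principle of Dirichlet spaces [5], combined with a cutoff. Part (ii) uses the familiar fact that co-analytic Toeplitz operators are bounded on Dirichlet-type spaces.

LEMMA 4.3. (i) *Let $F:\mathbf C\to\mathbf C$ be Lipschitz, with $F(0)=0$. Let $\chi\in L^2$ be smooth, with $|\chi|\le1$ and $|\chi'(x)|\le C/|x|$. Then $\|\chi F(V)\|_\pm\lesssim\|V\|_\pm$, uniformly over such $\chi$.*

(ii) *Let $U\in\mathcal H$. Let $\psi$ be real and compactly supported, with $|\psi|\le\pi/4$ and $\psi U\in\mathcal D_+$. Put*

$$h_0(z)=\frac1\pi\int\frac{\psi(x)}{x-z}\,dx,\qquad h=\tanh h_0 .$$

*Then $hU\in L^2\cap\mathcal H$, and $\|hU\|_{\mathcal H}\lesssim\|U\|_{\mathcal H}+\|\psi U\|_+$, uniformly in $\psi$.*

PROOF. (i) The increment of $\chi F(V)$ between $x$ and $x'$ is at most a constant times

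$$|V(x)-V(x')|+|V(x)|\min(1,|x-x'|/|x|).$$

Apply (4.1) and (4.2).

(ii) Since $\operatorname{Im}h_0=\mathcal P\psi$, we have $|h|\le1$ and $|\nabla h|\lesssim|\nabla\mathcal P\psi|$. Also $h(z)=O(1/|z|)$, so $h\in H^2\cap H^\infty$ and $hU\in L^2$.

For $z=x+iy$, let $\mathcal P_z$ be the Poisson kernel, and put

$$O(z)^2=\int\mathcal P_z(x')|U(x')-U(x)|^2\,dx'.$$

Because $|\nabla\mathcal P_z|\lesssim\mathcal P_z/y$, every bounded function $b$ satisfies

$$|\nabla\mathcal P(bU)(z)-U(x)\nabla\mathcal Pb(z)|\lesssim\|b\|_\infty O(z)/y .$$

Using this for $b=h$ and for $b=\psi$, we get

$$|\nabla\mathcal P(hU)|\lesssim|\nabla\mathcal P(\psi U)|+O(z)/y.$$

Since $2d<1$, we have $\int_0^\infty\{(s^2+y^2)\omega_+(y)\}^{-1}dy\asymp1/\{s\omega_+(s)\}$. By (4.1), therefore, $\iint O(z)^2/\{y\omega_+(y)\}\,dx\,dy\lesssim\|U\|_+^2$. Hence $\|hU\|_+\lesssim\|\psi U\|_++\|U\|_+$.

Multiplication by $h$ preserves the property of having spectrum in $[-s,\infty)$. Since $|h|\le1$, it follows that

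$$\int_{t<-s}|\widehat{hU}|^2\,dt\le\int_{t<-s}|\hat U|^2\,dt,\qquad s>0 .$$

The weight $1/\omega_-(1/s)$ is comparable to an increasing function vanishing at zero. Integrating against the differential of that function gives $\|(hU)_-\|_-\lesssim\|U_-\|_-$. □

4.2. *Proof of Proposition* 4.1. Suppose that $u\in\mathcal S(1/w)$ and $f\in\mathcal S(w)$ satisfy $uf\equiv0$ and $\langle u,f\rangle\ne0$.

*Step 1. Transfer to the line.* Define

$$(JV)(n)=\operatorname{Re}\Bigl\{e^{in\theta}\int_n^{n+1}V(x)\,dx\Bigr\},\qquad \Lambda(V)=\langle JV,f\rangle .$$

Let $\Xi(t)=(e^{it}-1)/(it)$. The sequence of integrals has transform $2\pi\sum_r(\Xi\hat V)(t+2\pi r)$. On $|t|\le\pi$, the sum over $r\neq0$ has $L^2$ norm $O(\|V\|_{\mathcal H})$. On the same interval, $1/w(\theta+t)\lesssim1/\omega_{\operatorname{sgn}t}(1/|t|)\lesssim1$. So $J:\mathcal H\to\mathcal S(1/w)$ is bounded, and $\Lambda$ is a bounded real-linear functional.

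Let $I$ be the half-circle with endpoints $0$ and $\pi$ that contains $\theta$. Choose $U_n$ so that $e^{in\theta}U_n$ has transform $2\hat u1_I$, and put $U(x)=U_{\lfloor x\rfloor}$. Then

$$\hat U(t)=\pi^{-1}\overline{\Xi(t)}\,(\hat u1_I)(\theta+t),\qquad JU=u .$$

Since $|\Xi(t)|\le\operatorname{dist}(t,2\pi\mathbf Z)/|t|$ and $2d<1$, we have $U\in\mathcal H$. Also $\Lambda(U)\ne0$.

Put

$$\Phi=|\operatorname{Im}(iU)^N|/|U|^N,$$

with $\Phi=0$ where $U=0$. Because $N\theta\in\pi\mathbf Z$, the equality $u(n)=0$ forces $\Phi=0$ on $[n,n+1)$. If $h$ is bounded and is real where $\Phi=0$, then $J(hU)$ vanishes wherever $u$ does. As $w$ is bounded below, $f\in\ell^2$. The ordinary Parseval formula thus gives

$$(4.3)\qquad \Lambda(hU)=0\quad\text{for every such }h\text{ with }hU\in L^2\cap\mathcal H .$$

*Step 2. The function $(iU)^N$ is nearly real.* We claim that

$$(4.4)\qquad \int_{|x|>1}\Phi(x)\,\frac{dx}{|x|}<\infty .$$

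Suppose not. For each $L>1$, we can then choose a smooth odd function $\chi$, compactly supported in $\{|x|\ge L\}$, such that

$$|\chi|\le\pi/4,\qquad |\chi'(x)|\le C/|x|,\qquad \int\chi(x)\Phi(x)\,\frac{dx}x=\pi,$$

where $C$ does not depend on $L$. Put $\psi=\chi\Phi$, and form $h$ as in Lemma 4.3(ii). This $h$ is real where $\Phi=0$.

The map $z\mapsto z|\operatorname{Im}(iz)^N|/|z|^N$ is Lipschitz. By both parts of Lemma 4.3, $hU$ is bounded in $\mathcal H$ uniformly in $L$. Moreover, $h_0(x)=1+O(|x|/L)$ for $|x|\le L/2$. So $hU\to(\tanh1)U$ weakly as $L\to\infty$. By (4.3), $\Lambda(U)=0$, a contradiction.

*Step 3. A lower bound for $U_+$.* For $L=2^j$, let

$$r_L(x)=\frac{-iL}{x-iL},\qquad h=\operatorname{Re}r_L=\frac{L^2}{x^2+L^2},\qquad V_L=hU-\tfrac12U_+(iL)\,r_L .$$

The function $hU_+-\frac12U_+(iL)r_L$ lies in $H^2$, so $(V_L)_-=(hU_-)_-$. We have $\hat r_L(t)=Le^{Lt}1_{\{t<0\}}$, and hence

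$$\|r_L\|_+\asymp1/\Gamma_+(L).$$

The Cauchy–Schwarz inequality gives $|U_+(iL)|\lesssim\Gamma_+(L)\to0$. By Lemma 4.3(i), $V_L$ is bounded in $\mathcal H$. It converges to $U$ locally, and thus weakly. Since $\Lambda(hU)=0$, we obtain $|\Lambda(U_+(iL)r_L)|\gtrsim1$ for large $j$.

On functions with negative frequencies, $\Lambda(V)=\operatorname{Re}\int_{t<0}\hat Vg\,dt$, where $\int|g|^2\omega_-(1/|t|)\,dt<\infty$. The Cauchy–Schwarz inequality on dyadic intervals gives $\int|\hat r_Lg|\,dt\le b_j/\Gamma_-(2^j)$ for a positive sequence $b\in\ell^2$. Therefore

$$(4.5)\qquad |U_+(i2^j)|\gtrsim\Gamma_-(2^j)/b_j\qquad\text{for large }j.$$

*Step 4. An upper bound for $U_+$.* Put $Y=(iU_+)^N$. Split $\hat U_+$ at $t=1$. By the Hölder and Hausdorff–Young inequalities, each of the two parts of $U_+$ belongs to a Hardy space $H^q$ with $1/q$ as close to $1/2-d$ as we wish. Since $0<\kappa<1$, $Y$ is a finite sum of functions in spaces $H^r$ with $1<r<\infty$. Hence

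$$(4.6)\qquad Y(z)=\frac1\pi\int\frac{\operatorname{Im}Y(x)}{x-z}\,dx .$$

On the real axis,

$$|\operatorname{Im}Y|\lesssim|U|^N\Phi+|U_-|(|U|+|U_-|)^{N-1}.$$

Let $a$ be the sum of the sequences that Lemma 4.2 provides for $U\in\mathcal D_+$ and $U_-\in\mathcal D_-$. By (4.4), there is a summable sequence $0<\zeta_j\le1$, $j\ge1$, with

$$a_j^2+b_j^2+j^{-2}+2^{-j}\int_{Q_j}\Phi\,dx\lesssim\zeta_j .$$

After convolving with a geometric sequence and rescaling, we may assume that $2^{-\varepsilon}\le\zeta_{j+1}/\zeta_j\le2^\varepsilon$, with $\varepsilon$ as small as we like.

We have $\Gamma_+(2^j)\asymp j^{\beta/2}\Gamma_-(2^j)$. Since $\zeta_j\gtrsim j^{-2}$, we also have $\Gamma_+(\zeta_j2^j)^N\asymp\zeta_j^{-\kappa}\Gamma_+(2^j)^N$. Apply Lemma 4.2 with $s=\zeta_j2^j$ to $|U|^N\Phi$. For the other term, use Hölder's inequality and $s=2^j$. The result is

$$2^{-j}\int_{Q_j}|\operatorname{Im}Y|\,dx\lesssim M_j:=\Gamma_-(2^j)^N\zeta_j^{N/2}\{\zeta_j^{1-\kappa}j^{N\beta/2}+j^{(N-1)\beta/2}\}.$$

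Now $\Gamma_-(2^j)^N\asymp2^{-\kappa j}j^{N\beta_-/2}$ and $0<\kappa<1$. For small $\varepsilon$, (4.6) therefore yields

$$|Y(i2^j)|\lesssim2^{-j}+\sum_{l\ge1}2^{\min(l-j,0)}M_l\lesssim M_j .$$

Comparing this with (4.5), we find, for all large $j$,

$$1\lesssim\zeta_j^{N+1-\kappa}j^{N\beta/2}+\zeta_j^Nj^{(N-1)\beta/2}.$$

The hypothesis $\beta\le1+2d+2/N$ says exactly that $N\beta/2\le N+1-\kappa$. It also gives $(N-1)\beta/2<N$. Hence $j\zeta_j$ is bounded away from zero for large $j$, contradicting the summability of $\zeta$.

Thus condition (ii) of Theorem 2.1 holds. This proves the proposition and completes the proof of Theorem 2.5. □

REMARK 1. Theorem 2.5 does not cover $d=0$, or logarithmic asymmetry at several pairs of frequencies. For a general minimal process, Theorem 2.1 gives equivalent conditions, but not an explicit test on the density.

## REFERENCES

[1] ARTECHE, J. and ROBINSON, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. *J. Time Ser. Anal.* **21** 1–25.

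[2] BARANOV, A., BELOV, Y. and BORICHEV, A. (2013). Hereditary completeness for systems of exponentials and reproducing kernels. *Adv. Math.* **235** 525–554.

[3] BARANOV, A., BELOV, Y., BORICHEV, A. and YAKUBOVICH, D. (2012). Recent developments in spectral synthesis for exponential systems and for non-self-adjoint operators. arXiv:1212.6014.

[4] BARANOV, A., BELOV, Y. and KULIKOV, A. (2020). Spectral synthesis for exponentials and logarithmic length. arXiv:2010.13201.

[5] BEURLING, A. and DENY, J. (1959). Dirichlet spaces. *Proc. Nat. Acad. Sci. U.S.A.* **45** 208–215.

[6] CHENG, R., MIAMEE, A. G. and POURAHMADI, M. (1998). Some extremal problems in $L^p(w)$. *Proc. Amer. Math. Soc.* **126** 2333–2340.

[7] GARNETT, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.

[8] HUNT, R., MUCKENHOUPT, B. and WHEEDEN, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* **176** 227–251.

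[9] INOUE, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. *J. Anal. Math.* **81** 65–109.

[10] INOUE, A. and KASAHARA, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* **34** 973–993.

[11] INOUE, A., KASAHARA, Y. and POURAHMADI, M. (2015). The intersection of past and future for multivariate stationary processes. arXiv:1501.00625.

[12] KASAHARA, Y., POURAHMADI, M. and INOUE, A. (2007). Applications of a finite-dimensional duality principle to some prediction problems. arXiv:0708.3895.

[13] MUCKENHOUPT, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* **165** 207–226.

[14] PLANS, A. and REYES, A. (1983). On the geometry of sequences in Banach spaces. *Arch. Math.* **40** 452–458.

[15] SEMENOV, A. V. (2025). Hereditary completeness for systems of exponentials in weighted $L^2$-spaces. arXiv:2503.18131.

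[16] URBANIK, K. (2000). A duality principle for stationary random sequences. *Colloq. Math.* **86** 153–162.
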